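\documentclass[12pt,reqno]{amsart}
\usepackage{mathptmx,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[Error bounds and Moreau envelopes]{Short proofs for three error bounds and their behavior under Moreau envelopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent{\bf Abstract.}
Wang, Li, Hu, Li and Li related the uniformized Kurdyka-{\L}ojasiewicz property, level-set subdifferential error bound and H\"older error bound to one another, and showed that the last two pass to Moreau envelopes. We give short, self-contained proofs of their three theorems, with the same exponents and the same or smaller constants. The two difficult implications both follow from maximizing one quotient over a closed ball. No variational principle, iteration, or nonsmooth sum or chain rule is used. We also show that two hypotheses of their theorem on the H\"older error bound of the envelope can be dropped. Examples illustrate the scope of the statements.\par}

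\section{Introduction}

Error bounds compare three measures of how far a point lies from a level set of a function: the distance to that set, the excess in function value, and the length of the shortest subgradient. The three pairwise comparisons are the Kurdyka-{\L}ojasiewicz (KL) property, the level-set subdifferential error bound (LSEB) of Zhu et al.\ \cite{Zhu}, and the local H\"older error bound (LHEB). Wang et al.\ \cite{Wang} studied their uniformized versions on a compact set, called u-KL, u-LSEB and u-HEB. Their Theorem 3.1 gives the implications among these conditions. Their Theorems 4.1 and 4.2 transfer the LSEB and the LHEB to the Moreau envelope.

The difficult implications are KL $\Rightarrow$ LSEB $\Rightarrow$ LHEB, which hold for every closed function. In \cite{Wang} they are quoted from Bai et al.\ \cite{Bai} and then uniformized by covering arguments. The shortest earlier proofs we know reduce each of them to a linear error bound obtained from Ekeland's principle. For the first implication one changes the function, as in Drusvyatskiy, Ioffe and Lewis \cite[Theorem 3.7]{DIL} and Az\'e and Corvellec \cite{ACf}. For the second, sharp estimates come from changing the metric \cite{CM,ACm}. In both cases a further result is needed to pass between slopes and subgradients. Jin \cite[Theorem 2.4]{Jin} derives growth from the KL property without these tools, by proving that a proximal sequence has finite length, but loses a factor $2$.

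As for Moreau envelopes, their KL exponent was estimated by Li and Pong \cite{LP} and by Yu, Li and Pong \cite{YLP}. The H\"older error bound of the envelope of a convex function is treated in \cite[Corollary 2.2]{Jin}, by way of the KL property. The nonconvex result \cite[Theorem 4.2]{Wang} assumes that proximal points can be chosen on or above the reference level.

This paper reproves all three theorems of \cite{Wang}. The main simplification is Lemma \ref{touch}. We maximize $t^p/f$, where $t$ is a smoothed distance to the boundary of a ball. At a maximizer a multiple of $t^p$ touches $f$ from below, so its gradient is a subgradient of $f$ by definition. This one subgradient proves both difficult implications. It replaces the two reductions, the linear error bound and the passage through slopes. The device is borrowed from other fields: maximizing against a weight that vanishes on a sphere is the point selection in Zalcman's lemma \cite{Zal}, and touching by smooth functions is the basic method for viscosity solutions \cite{CL}. We have not found it used for the present implications.

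The remaining arguments shorten known ones. The converse implications use the prox-regularity estimate of \cite[Proposition 3.8]{DIL} and \cite[Proposition 3.1]{Wang}. For the envelope we keep the triangle inequality through a proximal point from \cite{Wang}, and add the observation that a proximal point below the reference level is the center of a ball in the level set of the envelope. This removes the assumption mentioned above. We work with the distance to the compact set throughout, so no covering lemmas are needed.

Section \ref{s2} fixes the notation. Section \ref{s3} proves the implications among the three conditions, and Section \ref{s4} treats Moreau envelopes. Section \ref{s5} contains closing comments.

\section{Preliminaries}\label{s2}

Throughout, $f:\R^n\to(-\infty,\infty]$ is proper and closed (lower semicontinuous), and $\Omega\subseteq\operatorname{dom}f$ is a nonempty compact set on which $f$ is constant. After subtracting this constant, we assume that
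\[
f=0\quad\text{on }\Omega .
\]
We write $d(x,A)$ for the Euclidean distance from $x$ to $A$, with $d(x,\emptyset)=\infty$.

Let $g$ be proper and closed. A vector $v$ is a regular subgradient of $g$ at $x\in\operatorname{dom}g$ if $g(z)\ge g(x)+\langle v,z-x\rangle+o(\|z-x\|)$. The limiting subdifferential $\partial g(x)$ consists of the limits of regular subgradients at points $x_k\to x$ with $g(x_k)\to g(x)$. Two facts follow directly from these definitions.
\begin{enumerate}
\item[(F1)] If $\varphi$ is smooth and $g-\varphi$ has a finite local minimum at $y$, then $\nabla\varphi(y)\in\partial g(y)$.
\item[(F2)] If $x_k\to x\in\operatorname{dom}g$, $g(x_k)\to g(x)$ and $\partial g(x_k)\ni v_k\to v$, then $v\in\partial g(x)$. In particular, $\partial g(x)$ is closed.
\end{enumerate}

The function $f$ is prox-regular at $\bar x$ for $\bar v\in\partial f(\bar x)$ with constant $\rho\ge0$ if
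\[
f(y)\ge f(x)+\langle v,y-x\rangle-\frac\rho2\|y-x\|^2
\]
whenever $v\in\partial f(x)$ and $(x,y,v,f(x))$ is close enough to $(\bar x,\bar x,\bar v,f(\bar x))$. It is prox-regular at $\bar x$ with constant $\rho$ if this holds for each $\bar v\in\partial f(\bar x)$; see \cite[Definition 13.27]{RW}.

For a closed function $g$ that vanishes on $\Omega$, and for $\delta>0$, put
\begin{gather*}
D_g(x):=d(x,\{g\le0\}),\qquad s_g(x):=d(0,\partial g(x)),\\
N_g(\delta):=\{x: d(x,\Omega)<\delta,\ 0<g(x)<\delta\}.
\end{gather*}
The set $\{g\le0\}$ is closed and contains $\Omega$, so $0<D_g<\delta$ on $N_g(\delta)$. We omit the subscript when $g=f$.

\begin{definition}\label{def}
Let $\gamma\ge0$ and $\mu>0$. The function $g$ satisfies the u-KL inequality, the u-LSEB, or (for $\gamma>0$) the u-HEB on $\Omega$, with exponent $\gamma$ and constant $\mu$, if respectively
\[
g^\gamma\le\mu s_g,\qquad D_g^\gamma\le\mu s_g,\qquad\text{or}\qquad D_g^\gamma\le\mu g
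\]
on $N_g(\delta)$ for some $\delta>0$. The u-KL \emph{property} is the u-KL inequality with $\gamma<1$. For $\Omega=\{\bar x\}$ one obtains the KL property, the LSEB and the LHEB at $\bar x$.
\end{definition}

In \cite{Wang} the u-HEB is stated without the restriction $g(x)<\delta$. The two versions agree, with the same exponent and constant, because $D_g(x)^\gamma\le\mu g(x)$ is automatic when $g(x)\ge\delta$ and $d(x,\Omega)^\gamma\le\mu\delta$.

\section{The implications among u-KL, u-LSEB and u-HEB}\label{s3}

We need two lemmas, one for each direction.

\begin{lemma}\label{touch}
Let $0<f(x)<\infty$, $0<r<D(x)$ and $p\ge1$, and put $m:=f(x)/r^p$. There is a point $y$ with $\|y-x\|<D(x)$ and $0<f(y)\le f(x)$ such that
\begin{equation}\label{two}
s(y)\le p\,m^{1/p}f(y)^{1-1/p}\qquad\text{and}\qquad s(y)\le p\,m\,D(y)^{p-1}.
\end{equation}
\end{lemma}

\begin{proof}
The function
\[
t(z):=D(x)-\sqrt{\|z-x\|^2+(D(x)-r)^2}
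\]
is smooth and satisfies
\[
\|\nabla t(z)\|\le1,\qquad t(z)\le t(x)=r,\qquad t(z)<D(x)-\|z-x\|\le D(z).
\]
On the closed ball $K:=\{t\ge0\}$ we therefore have $\|z-x\|<D(x)$ and $D(z)>0$, so $f(z)>0$. Hence $t^p/f$ is finite and upper semicontinuous on $K$ (with $1/\infty=0$), and it attains its maximum at some $y$. Its value at $x$ is $1/m$, so the maximum equals $1/c$ with $0<c\le m$. In particular $t(y)>0$, and $y$ is interior to $K$.

Now $f\ge c\,t^p$ on $K$, with equality at $y$. Thus $0<f(y)\le mr^p=f(x)$, and (F1) gives
\[
s(y)\le p\,c\,t(y)^{p-1}.
\]
Since $c\le m$, the two bounds in \eqref{two} follow from $t(y)=(f(y)/c)^{1/p}$ and from $t(y)\le D(y)$, respectively.
\end{proof}

\begin{lemma}\label{prox}
Let $f$ be prox-regular at every point of $\Omega$ with constant $\rho$, and let $M>0$. For all small $\delta>0$,
\begin{equation}\label{upper}
f(x)\le s(x)D(x)+\frac\rho2D(x)^2\quad\text{whenever } x\in N(\delta)\text{ and } s(x)\le M.
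\end{equation}
\end{lemma}

\begin{proof}
Otherwise the inequality fails at points $x_k\in N(1/k)$ with $s(x_k)\le M$. Let $v_k$ be a shortest vector in $\partial f(x_k)$, and let $y_k$ be a point of $\{f\le0\}$ nearest to $x_k$. Along a subsequence, $x_k$ and $y_k$ tend to some $\bar x\in\Omega$, and $v_k$ tends to some $\bar v$. Since $f(x_k)\to0=f(\bar x)$, (F2) gives $\bar v\in\partial f(\bar x)$. For large $k$, prox-regularity yields
\[
0\ge f(y_k)\ge f(x_k)-s(x_k)D(x_k)-\frac\rho2D(x_k)^2,
\]
contrary to the choice of $x_k$.
\end{proof}

The following is \cite[Theorem 3.1]{Wang}, with a smaller constant in (b).

\begin{theorem}\label{equiv}
Consider the following conditions on $f$ and $\Omega$:
\begin{enumerate}
\item[(i)] the u-KL inequality holds with exponent $\gamma_1$ and constant $\mu_1$;
\item[(ii)] the u-LSEB holds with exponent $\gamma_2$ and constant $\mu_2$;
\item[(iii)] the u-HEB holds with exponent $\gamma_3$ and constant $\mu_3$.
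\end{enumerate}
They are related as follows.
\begin{enumerate}
\item[(a)] If $0\le\gamma_1<1$, then (i) implies (ii) with
\[
\gamma_2=\frac{\gamma_1}{1-\gamma_1},\qquad \mu_2=(1-\gamma_1)^{-\frac{\gamma_1}{1-\gamma_1}}\mu_1^{\frac1{1-\gamma_1}}.
\]
\item[(b)] (ii) implies (iii) with $\gamma_3=\gamma_2+1$ and $\mu_3=(\gamma_2+1)\mu_2$.
\end{enumerate}
Suppose in addition that $f$ is prox-regular at every point of $\Omega$ with constant $\rho\ge0$.
\begin{enumerate}
\item[(c)] If $1\le\gamma_3<2$, then (iii) implies (ii) with $\gamma_2=\gamma_3-1$ and any $\mu_2>\mu_3$. If $\gamma_3=2$ and $\rho\mu_3<2$, then (iii) implies (ii) with $\gamma_2=1$ and any $\mu_2\ge 2\mu_3/(2-\rho\mu_3)$.
\item[(d)] If $\gamma_2>0$, then (ii) implies (i) with
\[
\gamma_1=\max\Big\{\frac{\gamma_2}{1+\gamma_2},\frac{\gamma_2}2\Big\},\qquad
\mu_1=\Big(\mu_2^{1/\gamma_2}+\frac\rho2\mu_2^{2/\gamma_2}\Big)^{\gamma_1}.
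\]
If $\gamma_2=0$, then (ii) is the same statement as (i) with $\gamma_1=0$ and $\mu_1=\mu_2$.
\end{enumerate}
\end{theorem}

\begin{proof}
In each part, take $\delta\le1$ so small that the assumed inequality holds on $N(2\delta)$, and let $x\in N(\delta)$. For $0<r<D(x)$, the point $y$ of Lemma \ref{touch} lies in $N(2\delta)$, so the assumed inequality holds at $y$ as well.

(a) Take $p=1/(1-\gamma_1)$. Condition (i) at $y$ and the first bound in \eqref{two} give $1\le p\mu_1m^{1/p}$, that is, $r\le p\mu_1f(x)^{1/p}$. Let $r\uparrow D(x)$, raise to the power $p-1=\gamma_2$, and use (i) at $x$:
\[
D(x)^{\gamma_2}\le(p\mu_1)^{p-1}f(x)^{\gamma_1}\le p^{p-1}\mu_1^p\,s(x)=\mu_2s(x).
\]

(b) Take $p=\gamma_2+1$. Condition (ii) at $y$ and the second bound in \eqref{two} give $1\le p\mu_2m$, that is, $r^p\le p\mu_2f(x)$. Let $r\uparrow D(x)$.

In the last two parts, $f$, $s$ and $D$ are evaluated at $x$.

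(c) Shrink $\delta$ so that \eqref{upper} holds with $M=1/\mu_2$. If $s>M$, then $D^{\gamma_3-1}\le1\le\mu_2s$. Otherwise \eqref{upper} and (iii) give
\[
s\ge\frac fD-\frac\rho2D\ge\Big(\frac1{\mu_3}-\frac\rho2\delta^{2-\gamma_3}\Big)D^{\gamma_3-1}.
\]
In both cases of (c), the factor in parentheses is at least $1/\mu_2$ for small $\delta$.

(d) Let $\gamma_2>0$ and $C:=\mu_1^{1/\gamma_1}$. Shrink $\delta$ so that $\delta\le C$ and \eqref{upper} holds with $M=1$. If $s>1$, then $f<C\le Cs^{1/\gamma_1}$. Otherwise, substituting $D\le(\mu_2s)^{1/\gamma_2}$ in \eqref{upper} gives
\[
f\le\mu_2^{1/\gamma_2}s^{1+1/\gamma_2}+\frac\rho2\mu_2^{2/\gamma_2}s^{2/\gamma_2}\le Cs^{1/\gamma_1}.\qedhere
\]
\end{proof}

\begin{remark}
The constant given for (b) in \cite{Wang} is ours multiplied by $(1+1/\gamma_2)^{\gamma_2}$. The function $|x|^{\gamma_2+1}$ shows that ours cannot be lowered. We claim no novelty for this constant, since sharp estimates of this kind are available from \cite{CM,ACm}.
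\end{remark}

\begin{remark}
The pointwise result \cite[Proposition 3.1]{Wang} assumes prox-regularity only for $\bar v=0$. Suppose that only this is assumed, at the stationary points in $\Omega$. The proof of Lemma \ref{prox}, run with $s(x_k)\le1/k$, still gives \eqref{upper} for \emph{some} $M\in(0,1]$. Where $s>M$, the conclusions of (c) and (d) hold for small $\delta$ whenever their exponent is positive. So both parts remain valid, except that for $\gamma_3=1$ one also requires $\mu_2\ge1/M$.
\end{remark}

The exponent $\gamma_1$ in (d) is less than $1$ exactly when $\gamma_2<2$. For $\gamma_2\ge2$, part (d) can only be read as an inequality, both here and in \cite{Wang}, since the KL property itself may fail.

\begin{example}
Let $\Omega=\{0\}\subset\R$ and
\[
f(x)=\int_0^{|x|}\big(u\sin^2(\ln u)+u^2\big)\,du .
\]
Then $f$ is $C^1$ and $f''\ge-1$ away from $0$, so $f$ is prox-regular with constant $1$. Since $|f'(x)|\ge x^2=D(x)^2$, the LSEB holds with exponent $2$. At $x_k=\exp(-k\pi)$ we have $f(x_k)\ge x_k^2/8$ and $f'(x_k)=x_k^2$. Hence the KL inequality fails for every exponent less than $1$.
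\end{example}

\section{Error bounds for Moreau envelopes}\label{s4}

For $\lambda>0$, the Moreau envelope of $f$ is
\[
e_\lambda f(x):=\inf_{y\in\R^n}\Big\{f(y)+\frac1{2\lambda}\|y-x\|^2\Big\}\le f(x),
\]
and $P_\lambda f(x)$ is the set of points that attain the infimum. In this section $f$ is prox-bounded, meaning that $e_\lambda f\not\equiv-\infty$ for some $\lambda>0$, and $\lambda_f$ is the supremum of such $\lambda$. We fix $\lambda\in(0,\lambda_f)$ and write $e:=e_\lambda f$ and $P:=P_\lambda f$.

It is standard that $e$ is finite and continuous, that $P(x)\neq\emptyset$ for all $x$, and that
\begin{equation}\label{sub}
v\in\partial e(x)\quad\Longrightarrow\quad x-\lambda v\in P(x);
\end{equation}
see \cite[Theorem 1.25 and Example 10.32]{RW}. We recall why \eqref{sub} holds. For $y\in P(x)$, the quadratic $f(y)+\|\cdot-y\|^2/(2\lambda)$ touches $e$ from above at $x$, so any regular subgradient $v$ of $e$ at $x$ equals $(x-y)/\lambda$. Thus $f(x-\lambda v)+\lambda\|v\|^2/2\le e(x)$, and this inequality passes to limiting subgradients because $f$ is closed.

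As in \cite{Wang}, we assume from now on that
\begin{equation}\label{stat}
0\in\partial e(\bar x)\quad\text{for every }\bar x\in\Omega .
\end{equation}
By \eqref{sub} we get $\bar x\in P(\bar x)$, so $e=f=0$ on $\Omega$ and Definition \ref{def} applies to $e$. Both theorems of this section follow from the next lemma.

\begin{lemma}\label{env}
Let $x\in N_e(\delta)$, $y\in P(x)$ and $u:=\|x-y\|$. Then one of the following holds:
\begin{enumerate}
\item[(A)] $D_e(x)^2\le2\lambda e(x)\le u^2$;
\item[(B)] $y\in N(2\delta)$, $u<\delta$ and $D_e(x)\le u+D(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $f(y)\le0$, put $a:=\sqrt{-2\lambda f(y)}$. Then $e\le0$ on the closed ball of radius $a$ about $y$, and $2\lambda e(x)=u^2-a^2>0$. Hence $D_e(x)^2\le(u-a)^2\le u^2-a^2$, which gives (A).

If $f(y)>0$, we use
\[
f(y)+\frac{u^2}{2\lambda}=e(x)\le\frac{d(x,\Omega)^2}{2\lambda}.
\]
It gives $u<\delta$ and $f(y)\le e(x)<\delta$, so $y\in N(2\delta)$. Since $e\le f$, we also have $D_e(x)\le D(x)\le u+D(y)$.
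\end{proof}

\begin{theorem}\label{lseb}
Assume \eqref{stat}. If $f$ satisfies the u-LSEB on $\Omega$ with exponent $\gamma>0$ and constant $\mu$, then $e_\lambda f$ satisfies it with exponent $q=\max\{1,\gamma\}$ and constant $\lambda\big(1+(\mu/\lambda)^{1/\gamma}\big)^q$.
\end{theorem}

\begin{proof}
Let the bound for $f$ hold on $N(2\delta)$, where $2\delta\le1$. Take $x\in N_e(\delta)$ and $v\in\partial e(x)$. By \eqref{sub}, Lemma \ref{env} applies to $y=x-\lambda v$, with $u=\lambda\|v\|$. In case (A), $D_e(x)^q\le D_e(x)\le u$. In case (B), $v\in\partial f(y)$ by (F1), and therefore
\[
D_e(x)\le u+(\mu u/\lambda)^{1/\gamma}\le\big(1+(\mu/\lambda)^{1/\gamma}\big)u^{1/q}.
\]
In both cases $D_e(x)^q\le\lambda\big(1+(\mu/\lambda)^{1/\gamma}\big)^q\|v\|$. Take the infimum over $v$.
\end{proof}

\begin{theorem}\label{heb}
Assume \eqref{stat}. If $f$ satisfies the u-HEB on $\Omega$ with exponent $\gamma>0$ and constant $\mu$, then $e_\lambda f$ satisfies it with exponent $q=\max\{2,\gamma\}$ and constant $2^{q-1}\max\{\mu,2\lambda\}$.
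\end{theorem}

\begin{proof}
Let the bound for $f$ hold on $N(2\delta)$, where $2\delta\le1$. Apply Lemma \ref{env} to $x\in N_e(\delta)$ and any $y\in P(x)$. In case (A), $D_e(x)^q\le D_e(x)^2\le2\lambda e(x)$. In case (B), both $u$ and $D(y)$ are less than $1$, so
\[
D_e(x)^q\le2^{q-1}\big(u^q+D(y)^q\big)\le2^{q-1}\big(u^2+\mu f(y)\big)\le2^{q-1}\max\{\mu,2\lambda\}\,e(x).\qedhere
\]
\end{proof}

\begin{remark}
For $\Omega=\{\bar x\}$ these results contain Theorems 4.1 and 4.2 of \cite{Wang}, and for general $\Omega$ they contain Corollaries 4.1 and 4.2 of that paper. Theorem 4.2 of \cite{Wang} has two further hypotheses. The first is $\mu\ge2\lambda$, under which our constant equals the constant $2^{\max\{1,\gamma-1\}}\mu$ given there. The second is that each $x$ near $\bar x$ with $f(x)>f(\bar x)$ has a proximal point $y$ with $f(y)\ge f(\bar x)$. Section 5 of \cite{Wang} describes this hypothesis as indispensable, but Theorem \ref{heb} shows that it is not.
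\end{remark}

The second hypothesis already fails at a nondegenerate saddle point.

\begin{example}
Let $f(x)=x_1^2-x_2^2$ on $\R^2$, $\Omega=\{0\}$ and $\lambda=\frac14<\lambda_f=\frac12$. Where $f>0$ we have $D(x)^2=\frac12(|x_1|-|x_2|)^2\le\frac12f(x)$. Moreover,
\[
P(x)=\big\{(\tfrac23x_1,\,2x_2)\big\},\qquad e(x)=\tfrac23x_1^2-2x_2^2 .
\]
At $x=(2\tau,\tau)$ with $\tau\ne0$, both $f(x)$ and $e(x)$ are positive, while $f$ takes the value $-\frac{20}9\tau^2$ at the proximal point. So \cite[Theorem 4.2]{Wang} does not apply. Theorem \ref{heb} gives the LHEB for $e$ at $0$ with exponent $2$ and constant $1$.
\end{example}

\section{Concluding remarks}\label{s5}

Each of the proofs above rests on one auxiliary point: a maximizer of $t^p/f$ for the forward implications, a nearest point of the level set for the converse implications, and a proximal point for the envelope. Their existence comes from compactness in $\R^n$, which is the setting of \cite{Wang}. The methods of \cite{DIL,ACf,CM,ACm} also cover complete metric spaces, and our argument does not replace them there.

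\end{document}
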